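# The Regret Frontier of Comparator-Adaptive Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, which regret bounds depending on the norm and the dimension of the comparator are achievable in bandit convex optimization against adaptive environments. The answer is a single inequality between pairs of comparators. It holds for every horizon and dimension, and for every level of uncertainty about the loss at the origin. When that loss is known, adapting to the norm is free, but adapting to the dimension $k$ raises the optimal rate from $k^{3/2}\sqrt T$ to $k^3\sqrt T$. When it is unknown, constant regret at the origin forces linear regret elsewhere. One black-box reduction attains the entire frontier.

## 1 Introduction

Some plans are simpler than others. A shop with a ranked list of advertising channels may do best by spending little, or by using only the first few channels. It may instead need a large budget spread over all of them. Each week it sees only the profit of the plan it tried. The shop would like to lose very little if a simple plan is good, and still discover a complicated plan if one is needed. These goals compete, because the experiments that uncover a complicated plan waste money when the simple plan was right.

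Bandit convex optimization models this problem. In rounds $t=1,\dots,T$ a learner plays $w_t\in\mathbb R^d$ and observes only the value $\ell_t(w_t)$ of a convex loss. Its regret against a comparator $u$ is
$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
Van der Hoeven, Cutkosky and Luo [13] began the study of bandit algorithms whose regret is smaller for simpler comparators. Assuming that $\ell_t(0)$ is known, they obtained a bound with leading term $\|u\|\sqrt d\,T^{3/4}$, and they asked for a $\sqrt T$ version. Their work raises a broader question: *which comparator-adaptive bounds are possible under bandit feedback, and what is the knowledge of $\ell_t(0)$ worth?*

We answer this for all monotone bounds $\Psi(r,k)$ that depend on the norm $r$ of the comparator and on the number $k\ge3$ of leading coordinates it uses. Suppose the losses are $1$-Lipschitz and $\ell_t(0)$ is known up to an error $\sigma$. For long horizons, $\Psi$ is achievable up to logarithmic factors if and only if
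$$\Psi(r,3)\,\Psi(r',k)\ \gtrsim\ (\sigma+r)(\sigma+r')\,k^3\,T\qquad\text{for all } r\le r' \text{ and all } k. \tag{1}$$
Theorem 1 gives the condition for all horizons, and Table 1 lists some consequences.

**Table 1.** Summary of consequences, ignoring logarithmic factors. The last column is a lower bound. After adding the middle column and a constant, it is attained for all $r$ and $k$ by one algorithm.

| Loss at the origin | Regret demanded | Regret forced at norm $r$, dimension $k$ |
|---|---|---|
| Known | $rB$ in dimension 3 | $r\min\{T,\ T(k^2/B)^{1/3},\ k^3T/B\}$ |
| Known | $r\sqrt T$ in dimension 3 | $r\,k^3\sqrt T$ for $T\ge k^7$ |
| Unknown ($\sigma=1$, $r\le1$) | $B$ at the origin | $\min\{rT,\ T(r^2k^2/B)^{1/3},\ k^3T/B\}$ |
| Unknown ($\sigma=1$, $r\le1$) | $O(1)$ at the origin | $rT$ |

The $\sqrt T$ bound requested in [13] is one point of this frontier. The rest of the frontier shows that their assumption on $\ell_t(0)$ cannot be removed, and it gives the price of model selection in convex bandits.

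**Techniques.** Our algorithm runs an *incumbent* on the comparators whose regret allowance is small. A *challenger* tries to beat it by moving part of the way from the incumbent's point toward the other comparators. If the challenger fails, convexity certifies small regret against those comparators. If it succeeds, the learner has earned enough to enlarge the incumbent.

For the lower bound we construct convex losses that are exactly linear in a hidden Gaussian vector at typical queries, but have a dip in the direction of that vector. The environment recentres them at the learner's posterior mean after every round. Information then has a fixed price in regret against the simple comparator, and this regret cannot be earned back.

**Related work.** Comparator-adaptive methods for full information include [20, 7]. Recent bandit work such as [14] treats linear losses. Trade-offs between comparators are known for finitely many arms [15, 4], for linear bandits [21, 6], and for contextual bandits [17]. We know of no earlier characterization for general convex losses.

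For worst-case regret, Bakhtiari, Jamieson, Lattimore and Ratliff [2] proved the $\tilde O(d^{3/2}\sqrt T)$ bound conjectured in [5], and we use their algorithm as a black box. Rajaraman and Han [19] proved an $\Omega(d^{4/3}\sqrt T)$ lower bound for stochastic losses. As reported in [11], the preprint [18] gives a lower bound of nearly $d^{3/2}\sqrt T$ for the best action in hindsight when $T\ge d^{10}$. These lower bounds do not compare the regrets against different comparators.

Several of our ingredients come from earlier work. Section 4.1 is a variant of Corral [1], with bonuses as in [9] and a high-probability analysis in the spirit of [16]. Doubling the stake after a gain appears in [20]. Restarting after negative regret appears in [12, 5], and the kernel of [5] also moves part of the way toward the comparator. Convex functions that hide their minimizer from typical queries were used in [3].

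## 2 Preliminaries

This section fixes the setting and describes the base algorithms used by our reduction.

**Notation and definitions.** The norm $\|\cdot\|$ is Euclidean, and $d\ge3$. We write $\dim(u)$ for the smallest $k\ge3$ such that $u_i=0$ for all $i>k$. We start at three because the lower bound uses two auxiliary coordinates.

We use Freedman's inequality [10] in the following form. Let $Z_t$ be martingale differences with $|Z_t|\le R$ and conditional variances at most $v$, and let $\iota=\ln(2/\delta)$. With probability at least $1-\delta$,
$$\max_{n\le T}\Big|\sum_{t\le n}Z_t\Big|\le\sqrt{2vT\iota}+R\iota. \tag{2}$$

### 2.1 Bandit Convex Optimization

Comparators have norm at most $D$. The decision space is any convex set containing the ball of radius $D$ around the origin, and it may be all of $\mathbb R^d$. In each round the environment picks a convex $1$-Lipschitz loss with $|\ell_t(0)|\le\sigma$. It may randomize and may depend on earlier rounds, but not on the learner's current random draws. The learner knows $T$, $D$ and $\sigma$.

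Other Lipschitz constants are handled by rescaling, and any prediction of $\ell_t(0)$ can be subtracted from the loss. Thus $\sigma=0$ is the assumption of [13].

A *profile* is a function $\Psi:[0,D]\times\{3,\dots,d\}\to(0,\infty)$ that is nondecreasing in both arguments. It is *achievable* if some algorithm satisfies
$$\mathbb E[\mathcal R_T(u)]\le\Psi(\|u\|,\dim u)$$
for every environment and every fixed $u$ with $\|u\|\le D$.

The notation $\tilde O$ hides universal constants and powers of $\log(dT+DT/\Psi(0,3))$. In statements with a failure probability $\delta$, it also hides powers of $\log(1/\delta)$. In particular, $D$ enters only through logarithms.

### 2.2 Base Algorithms

> **Interface 1: Convex Bandit Interface on a Ball**
>
> **Input:** A centred ball $\mathcal K\subset\mathbb R^k$ of radius $r$, an accuracy $g\in(0,1)$, and numbers $\lambda>0$, $b\ge\lambda r$.
>
> **Round $i$:** Propose $y_i\in\mathcal K$ using fresh randomness and receive $f_i(y_i)$. The loss $f_i$ is convex, $\lambda$-Lipschitz, bounded by $b$ in absolute value, and chosen adaptively.
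>
> **Ensure:** For each fixed $u\in\mathcal K$, with probability at least $1-\delta$, for all $n\le T$,
> $$\sum_{i\le n}\big(f_i(y_i)-f_i(u)\big)\le\zeta n+\tilde O(b\kappa\sqrt n),$$
> where $\zeta=3\lambda gr$ and $\kappa^2=k^2\min\{k,g^{-2}\}$.

We implement this with the algorithm of [8] and the following case of [2, Theorem 2]. For adaptively chosen convex losses from a $k$-dimensional Euclidean ball to $[0,1]$, and a known horizon $n$, there is an algorithm whose regret is $O(k^{3/2}\sqrt n\log^5(100nk/\delta))$ with probability at least $1-\delta$.

**Lemma 1.** *Interface 1 can be implemented.*

The proof is in Appendix A. We also regard a single point as a base algorithm, with $\zeta=\kappa=0$.

## 3 The Regret Frontier

For $0<C<r'T$ define
$$\Gamma(r,r',k,C)=\frac{(\sigma+r)(\sigma+r')\,T}{C}\;k^2\min\Big\{k,\Big(\frac{r'T}{C}\Big)^2\Big\},$$
and set $\Gamma=0$ for $C\ge r'T$. This is the regret that must be conceded at norm $r$ to obtain regret $C$ at norm $r'$ and dimension $k$. A profile is *admissible* if
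$$\Psi(r,3)\ge\Gamma\big(r,r',k,\Psi(r',k)\big)\qquad\text{for all }0\le r\le r'\le D,\ \ 3\le k\le d. \tag{3}$$
When $\Psi(r',k)\le r'T/\sqrt k$, this is inequality (1).

**Theorem 1.** *For every profile $\Psi$ there is a factor $K=\tilde O(1)$ such that:*

*(a) if $\Psi$ is admissible, then $K\Psi$ is achievable;*

*(b) if $\Psi$ is achievable, then $K\Psi$ is admissible.*

Sections 4 and 5 establish the two directions. To state the consequences, let $1\le B\le T$ and
$$F(r,k,B)=\min\big\{rT,\ T(r^2k^2/B)^{1/3},\ k^3T/B\big\}.$$

**Corollary 1.** *Let $\sigma=0$. There is an algorithm with*
$$\mathbb E[\mathcal R_T(u)]=\tilde O\big(1+\|u\|B+\|u\|F(1,\dim u,B)\big).$$
*Conversely, let $0<r\le D$. Any algorithm that guarantees expected regret at most $rB$ up to norm $r$ in dimension 3 has worst-case expected regret $\tilde\Omega(rF(1,k,B))$ up to norm $r$ in dimension $k$.*

Taking $B=\min\{T,\sqrt d\,T^{3/4},d^{3/2}\sqrt T\}$ gives $\tilde O(1+\|u\|B)$, which adapts to the norm alone. Taking $B=\sqrt T$ gives $\tilde O(1+\|u\|\dim(u)^3\sqrt T)$, and the exponent 3 cannot be lowered.

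**Corollary 2.** *Let $\sigma=D=1$. There is an algorithm with*
$$\mathbb E[\mathcal R_T(u)]=\tilde O\big(B+F(\|u\|,\dim u,B)\big).$$
*Conversely, let $1/T\le r\le1$. Any algorithm that guarantees $\mathbb E[\mathcal R_T(0)]\le B$ has worst-case expected regret $\tilde\Omega(F(r,k,B))$ up to norm $r$ in dimension $k$. For $B\le k^2$ this is $\tilde\Omega(rT)$.*

Appendix B derives these statements from Theorems 2 and 3 below.

## 4 Achieving the Frontier

### 4.1 Combining Base Algorithms

We first combine $m$ base algorithms whose losses have a common bound. Base algorithm $j$ has its own domain, losses $f_{t,j}$ and parameters $(\zeta_j,b_j,\kappa_j)$. The combiner has parameters $W$ and $H$ with
$$W/\sqrt T\le H\le W,\qquad b_j\le2H,\qquad p:=\frac{W^2}{2H^2T}\le\frac12.$$
It makes a proposal in every round. It sees the proposal's loss only when an independent coin $o_t\sim\mathrm{Bernoulli}(p)$ equals one.

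Let $V=16\iota W$, where $\iota=\ln(2/\delta)$ and $\delta\le1/2$. Let $\mathcal Q$ be the set of probability vectors with entries at least $1/(2mT)$. Let $\mathrm{Br}$ be the Bregman divergence of $-\sum_j\ln q_j$.

> **Algorithm 2: Combiner**
>
> Start with $q_1$ uniform and $\rho_{0,j}=0$. In round $t$:
>
> 1. Let $\rho_{t,j}$ be the least power of two that is at least $\max_{s\le t}1/q_{s,j}$. Restart base algorithm $j$ if $\rho_{t,j}>\rho_{t-1,j}$.
> 2. Draw $j_t\sim q_t$ and a fresh proposal from base algorithm $j_t$. Call its loss $a_{t,j_t}$.
> 3. If $o_t=1$, pass this loss to base algorithm $j_t$ with probability $1/(\rho_{t,j_t}q_{t,j_t})$. A base algorithm that receives nothing discards its proposal and keeps its state.
> 4. Set $\hat a_{t,j}=o_t\mathbf 1[j_t=j]\,a_{t,j}/q_{t,j}$ and $v_{t,j}=\hat a_{t,j}-V(\rho_{t,j}-\rho_{t-1,j})$.
> 5. Set $q_{t+1}=\arg\min_{q\in\mathcal Q}\ \langle q,v_t\rangle+8V\,\mathrm{Br}(q\|q_t)$.

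**Lemma 2.** *There is $\Phi=\tilde O(m)$ such that the following holds for each $j$ and each fixed $u$ in its domain. With probability at least $1-\tilde O(m)\delta$, for all $n\le T$,*
$$\sum_{t\le n}\big(a_{t,j_t}-f_{t,j}(u)\big)\le\zeta_jT+\Phi\Big(\frac Wp+\frac{b_j^2\kappa_j^2T}{W}\Big).$$

The first term in the parentheses scales with the largest loss range. One combiner therefore cannot give small regret near the origin, and we need a second layer.

### 4.2 Incumbent and Challenger

Fix an admissible $\Psi$. Consider the grid of pairs $(r,k)$ with $r=2^i\Psi(0,3)/T\le D$ and $k=3\cdot2^{i'}\le d$, for integers $i,i'\ge0$. Keep the pairs with $\Psi(r,k)<rT$, and number them $j=1,\dots,M$. If there are none, the learner always plays $0$. Otherwise define the *models*
$$\mathcal K_j=\{u:\|u\|\le\min\{2r_j,D\},\ \dim u\le2k_j\},$$
$$s_j=\sigma+2r_j,\qquad B_j=2\Psi(r_j,k_j),\qquad g_j=\frac{\Psi(r_j,k_j)}{r_jT},\qquad \kappa_j^2=k_j^2\min\{k_j,g_j^{-2}\}.$$
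Add the model $\mathcal K_0=\{0\}$, with $r_0=0$, $s_0=\sigma$ and $B_0=2\Psi(0,3)$.

The losses are bounded by $s_j$ on $\mathcal K_j$. Base algorithms on $\mathcal K_j$ use accuracy $g_j$, so their parameter $\kappa$ is $O(\kappa_j)$. Applying (3) with $r=\min\{r_i,r_j\}$ and $r'=r_j$ gives
$$B_iB_j\ge\min\{s_i,s_j\}\,s_j\,\kappa_j^2\,T\qquad(i\ge0,\ j\ge1). \tag{4}$$

Below, $\Phi\ge1$ is the factor of Lemma 2 for $m=M+1$, enlarged by a universal constant.

> **Algorithm 3: Black-Box Reduction for an Admissible Profile**
>
> Run phases with $W=B_0,2B_0,4B_0,\dots$. At the start of a phase, set $H=\max\{\sigma,W/\sqrt T\}$, $p=W^2/(2H^2T)$ and $\hat S=0$. Start two new combiners.
>
> - The *incumbent* combines the models with $B_j\le W$ on the losses $\ell_t$. Call its proposal $x_t$.
> - The *challenger* combines the single point $x_t$ with the models that have $B_j>W$. A proposal $u\in\mathcal K_j$ is mapped to $(1-\lambda_j)x_t+\lambda_ju$, and its loss is the value of $\ell_t$ there, where
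> $$\lambda_j=\min\Big\{1,\ \frac H{s_j},\ \frac{WB_j}{s_j^2\kappa_j^2T}\Big\}.$$
> Call the resulting point $y_t$.
>
> In each round, draw $x_t$ and $y_t$, and then do exactly one of the following.
>
> 1. With probability $p$, play $x_t$, show the loss to the incumbent, and add it to $\hat S$.
> 2. With probability $p$, play $y_t$, show the loss to the challenger, and subtract it from $\hat S$.
> 3. Otherwise play $x_t$ and ignore the loss.
>
> The phase is *completed* as soon as $\hat S\ge24\Phi W$, unless $W\ge\max_jB_j$, in which case it runs until round $T$.

The step $\lambda_j$ is large enough for an improvement to be visible over the incumbent's own loss range. It is also small enough for the search to be affordable. Inequality (4) is what makes both possible.

**Lemma 3.** *Fix $u\in\mathcal K_j$ and a phase. With probability at least $1-\tilde O(M)\delta$, the regret against $u$ within the phase is at most*

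- *$65\Phi B_j$, if $B_j>W$;*
- *$8\Phi W$, if $B_j\le W$;*
- *$-16\Phi W$, if $B_j\le W$ and the phase is completed.*

Once $W\ge B_j$, each completed phase pays for the next one. This leads to the upper bound.

**Theorem 2.** *If $\Psi$ is admissible, then Algorithm 3 with a suitable $\delta$ satisfies, for all $\|u\|\le D$,*
$$\mathbb E[\mathcal R_T(u)]=\tilde O\big(\Psi(\|u\|,\dim u)\big).$$

The proofs are in Appendix C.

## 5 Lower Bounds

### 5.1 A Convex Function with a Hidden Dip

Fix $\eta,\tau>0$ and $\psi\in\mathbb R^n$ with $\eta\|\psi\|\le1/8$. For $y=(h,z)\in\mathbb R\times\mathbb R^n$ let
$$G_\psi(y)=\|y\|-h-\eta\,\frac{h\langle\psi,z\rangle}{\|y\|},\qquad G_\psi(0)=0.$$
Let $\mathcal C_\psi=\{(h,z):|\langle\psi,z\rangle|\le\tau\|z\|\}$. A learner who does not know $\psi$ will query only inside this cone. We keep the tangent planes at its points and discard the others:
$$\bar G_\psi(y)=\max\{\langle\nabla G_\psi(y'),y\rangle:\ y'\in\mathcal C_\psi,\ \|y'\|=1\}.$$

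**Lemma 4.** *The function $\bar G_\psi$ is convex, positively homogeneous and $3$-Lipschitz. It equals $G_\psi$ on $\mathcal C_\psi$, and $\bar G_\psi(h,z)\ge-h$ everywhere. For every positive $\alpha\ge4\eta\|\psi\|^2$,*
$$\bar G_\psi(\alpha,\psi)\le-\eta\|\psi\|^2+2\tau^2/\alpha.$$

### 5.2 Adaptive Environments

Fix $0\le r\le r'\le D$, $3\le k\le d$ and $0<C<r'T$, with $\Gamma=\Gamma(r,r',k,C)>0$. For a large universal constant $c_0$, let
$$\Lambda=c_0\sqrt{\ln\big(2T+r'T/\min\{C,\Gamma\}\big)}.$$

**Theorem 3.** *Let $u_0=(r/2,0,\dots,0)$. Suppose an algorithm has $\mathbb E[\mathcal R_T(u_0)]\le2^{-9}\Gamma$ in every environment. Then there are an environment and a fixed $v$, with $\|v\|\le r'$ and $\dim v\le k$, such that*
$$\mathbb E[\mathcal R_T(v)]\ge2^{-20}C/\Lambda^5.$$

The construction uses the parameters
$$n=k-2,\quad g=\frac C{r'T},\quad\omega=\max\{g,k^{-1/2}\},\quad\rho=\frac{r'}{4\Lambda},\quad\mu=\frac\rho{\sigma+\rho},$$
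$$\eta=\frac\omega{8\Lambda},\quad\tau=2\Lambda\omega,\quad\alpha=2^8\Lambda^3\omega,\quad\epsilon=\frac g{32\alpha},\quad\Delta=\epsilon\rho\eta=\frac{C}{2^{18}\Lambda^5T}.$$
The losses depend only on the first $k$ coordinates, which we write as $w=(a,s,x)\in\mathbb R\times\mathbb R\times\mathbb R^n$. Draw $\theta\sim N(0,I_n/n)$ and independent $\xi_t\sim N(0,I_3)$. Given a centre $m_t\in\mathbb R^n$, put
$$\psi_t=\theta-m_t,\qquad y_t(w)=\big(\alpha\mu(\sigma+s),\ x-sm_t\big),\qquad \mathrm{pen}(w)=\tfrac14\big(|a-r/2|+(|s|-\rho)_+\big),$$
$$\ell_t(w)=\mathrm{pen}(w)-\mathrm{pen}(0)+\epsilon\,\bar G_{\psi_t}(y_t(w))+\frac{\langle\xi_t,(\sigma,a,s)\rangle}{16\Lambda}. \tag{5}$$
There are two truncations. If $\|\xi_t\|_\infty>\Lambda$, we replace $\xi_t$ by $0$. If $\|\theta\|>\Lambda$ or $\|\psi_t\|>\Lambda$, we set $\ell_t\equiv0$.

To define $m_t$, consider the *Gaussian game*, in which the observation is (5) with $G$ in place of $\bar G$ and without truncation. Write $y_t=(h_t,z_t)=y_t(w_t)$ and
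$$c_t=\mathrm{pen}(w_t)+\epsilon(\|y_t\|-h_t)\ge0,\qquad b_t=\frac{\epsilon\eta h_tz_t}{\|y_t\|},\qquad\nu_t=\frac{\|(\sigma,a_t,s_t)\|}{16\Lambda},$$
with $0/0=0$. The observation is $c_t-\mathrm{pen}(0)-\langle\psi_t,b_t\rangle$ plus $N(0,\nu_t^2)$ noise. If $\nu_t=0$, then also $b_t=0$.

The posterior of $\theta$ before round $t$ is therefore Gaussian. Let $m_t$ and $\Sigma_t$ be its mean and covariance. The usual linear-Gaussian update expresses $m_t$ as a function of the past actions and observations. The real environment applies this same function to the real history.

**Lemma 5.** *For every action, $\|b_t\|^2/\nu_t^2\le27n^2c_t/\Gamma$.*

In the Gaussian game, $c_t$ is the conditional expected regret against $u_0$. Lemma 5 implies that reducing $\operatorname{tr}\Sigma_t$ by a constant costs regret of order $\Gamma$. Until that cost is paid, Lemma 4 shows that $v=(r/2,\rho,\rho\theta)$ beats $u_0$ by order $\Delta$ per round.

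### 5.3 Stochastic Environments

Without recentring, the same construction loses one factor of $k$.

**Theorem 4.** *Suppose $k\ge64\Lambda^2$ and $C\le r'T/(8\Lambda)$. Then Theorem 3 holds within the class of i.i.d. environments, with $2^{-9}\Gamma$ replaced by $2^{-51}\Gamma/(k\Lambda^{12})$.*

For example, take $\sigma=0$, $r=r'=1$, $T\ge k^5$, and $k$ at least a large constant times $\log T$. Then regret $\tilde O(\sqrt T)$ in dimension 3 forces regret $\tilde\Omega(k^2\sqrt T)$ in dimension $k$. So even for i.i.d. losses, the rate $k^{3/2}\sqrt T$ cannot hold for all $k$ at once. The proofs for this section are in Appendix D.

## 6 Conclusion

Up to logarithmic factors, condition (3) describes every achievable trade-off between the norm of the comparator, its dimension, and the uncertainty about the loss at the origin.

Two questions remain. For oblivious and i.i.d. environments, our sufficient and necessary conditions differ by a factor of $k$. For smooth and strongly convex losses, our lower bound does not apply, and adapting to the dimension may be cheaper.

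## A Details from Section 2

**Proof of Lemma 1.** It suffices to treat a known horizon $n$. Indeed, we can run on blocks of doubling length. A prefix of a block is covered by padding it with zero losses and taking a union bound over prefixes.

If $k\le g^{-2}$, rescale the losses to $[0,1]$ and apply the result of [2].

Otherwise use the algorithm of [8]. It keeps $x_i\in(1-g)\mathcal K$ and plays $y_i=x_i+gr\,e_i$, with $e_i$ uniform on the unit sphere. It runs projected gradient descent on $\hat\nabla_i=\frac k{gr}f_i(y_i)e_i$. This is an unbiased estimate of $\nabla\tilde f_i(x_i)$, where $\tilde f_i$ averages $f_i$ over a ball of radius $gr$.

Jensen's inequality and the Lipschitz property give
$$f_i(y_i)\le\tilde f_i(x_i)+\lambda gr,\qquad\tilde f_i((1-g)u)\le f_i(u)+2\lambda gr.$$
Hence
$$f_i(y_i)-f_i(u)\le\zeta+\langle\nabla\tilde f_i(x_i),x_i-(1-g)u\rangle.$$
Since $\|\hat\nabla_i\|\le kb/(gr)$, gradient descent ensures $\sum_i\langle\hat\nabla_i,x_i-(1-g)u\rangle=O(kb\sqrt n/g)$. Replacing $\hat\nabla_i$ by its conditional mean adds a martingale with increments at most $4kb/g$. Azuma's inequality finishes the proof. ∎

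## B Details from Section 3

**Proof of Theorem 1.** Part (a) is Theorem 2. For (b), let $\Lambda_0=c_0\sqrt{\ln(2T+DT/\Psi(0,3))}$ and $K\ge2^{21}\Lambda_0^5$. Fix $r\le r'$ and $k$, and put $C=K\Psi(r',k)$ and $\Gamma=\Gamma(r,r',k,C)$.

Suppose that $\Gamma>K\Psi(r,3)$. Then $C<r'T$ and $\min\{C,\Gamma\}\ge\Psi(0,3)$, so $\Lambda\le\Lambda_0$. An algorithm achieving $\Psi$ satisfies the hypothesis of Theorem 3. It therefore has expected regret at least $2\Psi(r',k)$ against some $v$ with $\|v\|\le r'$ and $\dim v\le k$. This is a contradiction. ∎

**Proof of Corollaries 1 and 2.** Let $\phi_r(C)=\min\{k^3T/C,\ k^2r^2T^3/C^3\}$. The definition of $F=F(r,k,B)$ gives
$$\phi_r(C)\le B\ \text{ whenever }F\le C<rT,\qquad\phi_r(2^{-9}F)\ge2^9B. \tag{6}$$

If $\sigma=0$, then $\Gamma(r,r',k,C)=r\phi_1(C/r')$ for $C<r'T$. By (6), the profile $1+rB+rF(1,k,B)$ is admissible. For the converse, apply Theorem 3 with $r'=r$ and $C=2^{-9}rF(1,k,B)$.

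If $\sigma=D=1$, then $\phi_{r'}(C)\le\Gamma(r,r',k,C)\le4\phi_{r'}(C)$ for $C<r'T$. By (6), the profile $4B+F(r,k,B)$ is admissible. For the converse, apply Theorem 3 with radii $0$ and $r$, and $C=2^{-9}F(r,k,B)$.

In both converses $\Lambda^2=O(\log 2T)$. ∎

## C Details from Section 4

**Proof of Lemma 2.** For the analysis, let every base algorithm $i$ draw a proposal in every round, with loss $a_{t,i}$. We repeatedly use $H\le W$ and $H^2pT=W^2/2$.

*Mirror descent.* Each $\rho_{t,i}$ takes at most $N=\log_2(8mT)$ positive values. Whenever it changes, $\rho_{t,i}\le2/q_{t,i}$, so the bonus multiplied by $q_{t,i}$ is at most $2V$. Thus $e_i=q_{t,i}v_{t,i}/(8V)$ satisfies $|e_i|\le1/2$. Maximizing over each coordinate of a positive vector $q$ gives
$$\langle q_t-q,v_t\rangle-8V\,\mathrm{Br}(q\|q_t)\le8V\sum_i\big(e_i-\ln(1+e_i)\big)\le8V\sum_ie_i^2.$$
Let $q^*$ put weight $1-\frac1{2T}$ on $j$ and spread the rest uniformly over all $m$ indices. Then $q^*\in\mathcal Q$ and $\mathrm{Br}(q^*\|q_1)\le m\ln(2T)$. The three-point inequality for step 5 yields
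$$\sum_{t\le n}\langle q_t-q^*,v_t\rangle\le8Vm\ln(2T)+\frac1{8V}\Big(8H^2\sum_{t\le n}o_t+8V^2mN\Big).$$
By (2), $\sum_to_t=O(pT+\iota)$, so the right side is $\tilde O(mW)$. The bonuses contribute at most $2VmN$ in absolute value to $\sum_t\langle q_t,v_t\rangle$. Also $\langle q_t,\hat a_t\rangle=o_ta_{t,j_t}$, and (2) gives $|\sum_t(o_t-p)a_{t,j_t}|=\tilde O(W)$. Therefore
$$p\sum_{t\le n}a_{t,j_t}\le\sum_{t\le n}\langle q^*,v_t\rangle+\tilde O(mW). \tag{7}$$

*Loss estimates.* Fix $i$ and a power of two $\rho$. On rounds with $\rho_{t,i}=\rho$, the difference $\hat a_{t,i}-pa_{t,i}$ is bounded by $2H\rho$ and has conditional variance at most $4H^2p\rho$. By (2), its sum over these rounds is at most $4W\iota\rho$. Summing over $\rho\le\rho_{n,i}$ and subtracting the bonuses gives
$$\sum_{t\le n}v_{t,i}\le p\sum_{t\le n}a_{t,i}-\tfrac V2\rho_{n,i}.$$
We average this under $q^*$ and insert it in (7):
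$$p\sum_{t\le n}(a_{t,j_t}-a_{t,j})\le\tilde O(mW)-\tfrac V4\rho_{n,j}. \tag{8}$$
This proves the lemma when $j$ is a single point.

*Base regret.* Otherwise let $X_t=a_{t,j}-f_{t,j}(u)-\zeta_j$, so that $|X_t|\le5b_j$. On the rounds with $\rho_{t,j}=\rho$, one copy of the base algorithm is running. It receives feedback with probability exactly $\pi=p/\rho$, independently of the current loss and proposal. The rounds with feedback therefore form a game against an adaptive environment, and Interface 1 applies to them.

If $\pi T\ge1$, there are $\tilde O(\pi T)$ such rounds by (2). Interface 1 and another application of (2) then give
$$\pi\sum_{t\le n:\ \rho_{t,j}=\rho}X_t\le\tilde O\big(b_j\kappa_j\sqrt{\pi T}\big).$$
If $\pi T<1$, the same bound follows from $|X_t|\le5b_j$. Multiplying by $\rho$ and summing the geometric series, we get
$$p\sum_{t\le n}X_t\le\tilde O\big(b_j\kappa_j\sqrt{pT\rho_{n,j}}\big)\le\tfrac V4\rho_{n,j}+\tilde O\big(p\,b_j^2\kappa_j^2T/W\big).$$
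Add (8) and divide by $p$. We used $O(mN)$ events, each with failure probability at most $\delta$. ∎

**Proof of Lemma 3.** Condition on the history before the phase. All sums run over the rounds of the phase.

*Parameters.* For $j\ge1$ we have $B_j<s_jT$, so (4) with $i=0$ gives $B_0\ge\sigma$. Hence $H\le W$. Taking $i=j$ in (4) gives
$$B_j\ge s_j\kappa_j\sqrt T. \tag{9}$$
If the incumbent contains a model $i\ge1$, then $\sigma\le s_i\le W/\sqrt T$, so $H=W/\sqrt T$ and $p=1/2$. In all cases $\bar s:=\max\{s_i:B_i\le W\}\le H$.

Now let $B_j>W$. Inequality (4) and $\bar s\le H$ imply $\lambda_j\ge\min\{1,\bar s/s_j\}$. The challenger's loss on $\mathcal K_j$ is convex and $\lambda_j$-Lipschitz. Its absolute value is at most
$$(1-\lambda_j)\bar s+\lambda_js_j\le b_j:=2\lambda_js_j\le2H,$$
and $\zeta_jT\le3\lambda_jB_j$. Thus Lemma 2 applies to both combiners. We also claim that
$$W/p=2H^2T/W\le2\lambda_jB_j. \tag{10}$$
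If $H=W/\sqrt T$, this says $\lambda_j\ge W/B_j$, which follows from $B_j>W$ and (9). Otherwise $H=\sigma=\bar s$, and (4) gives $\lambda_j\ge\sigma/s_j\ge\sigma^2T/(WB_j)$.

*The challenger's lead.* Define
$$S=p\sum_t\big(\ell_t(x_t)-\ell_t(y_t)\big),\qquad A=\sum_t\big(\ell_t(x_t)-\ell_t(w_t)\big).$$
Both $\hat S-S$ and $A-S$ are martingales with increments $O(H)$ and conditional variances $O(pH^2)$. By (2), both stay within $\Phi W$ of zero.

Lemma 2 for the challenger's single point gives $S\ge-\Phi W$, so $A\ge-2\Phi W$. If the phase is completed, then $A\ge22\Phi W$. If some model has $B_j>W$, the stopping rule gives $\hat S\le24\Phi W+2H$, and so $S\le27\Phi W$.

The regret in the phase equals $\sum_t(\ell_t(x_t)-\ell_t(u))-A$. We bound the sum in two cases.

*The case $B_j\le W$.* If the incumbent contains only the origin, then $x_t=u=0$. Otherwise $p=1/2$. Lemma 2 with $b_j=s_j$, together with (9), gives
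$$\sum_t\big(\ell_t(x_t)-\ell_t(u)\big)\le3B_j+\Phi(2W+W)\le6\Phi W.$$
The two lower bounds on $A$ now give the last two claims.

*The case $B_j>W$.* By convexity and Lemma 2 for the challenger,
$$\begin{aligned}
\lambda_j\sum_t\big(\ell_t(x_t)-\ell_t(u)\big)&\le\sum_t\big(\ell_t(x_t)-\ell_t((1-\lambda_j)x_t+\lambda_ju)\big)\\
&\le\frac Sp+3\lambda_jB_j+\Phi\Big(\frac Wp+\frac{4\lambda_j^2s_j^2\kappa_j^2T}W\Big)\\
&\le63\Phi\lambda_jB_j.
\end{aligned}$$
The last step uses $S\le27\Phi W$, inequality (10) and the definition of $\lambda_j$. Divide by $\lambda_j$ and use $-A\le2\Phi B_j$. ∎

**Proof of Theorem 2.** Both $M$ and the number of phases are $\tilde O(1)$. Choose $\delta$ so that the total failure probability in Lemma 3, over all phases, is at most $\Psi(0,3)/(2DT)$. The regret never exceeds $2DT$, so failures contribute at most $\Psi(0,3)$ to its expectation.

Fix $u\in\mathcal K_j$. The phases with $W<B_j$ contribute $\tilde O(B_j)$. The first phase with $W\ge B_j$ has $W<2B_j$. If it is the last phase, it contributes at most $16\Phi B_j$. Otherwise the last phase, with parameter $W$, contributes at most $8\Phi W$. The phase before it contributes at most $-16\Phi(W/2)$, and the other phases with parameter at least $B_j$ contribute negatively. Hence $\mathbb E[\mathcal R_T(u)]=\tilde O(B_j)$.

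For a general $u$, round $(\|u\|,\dim u)$ down to the grid. If the resulting pair was kept, then $u$ lies in its model and $B_j\le2\Psi(\|u\|,\dim u)$. If the pair was discarded, or if $\|u\|<\Psi(0,3)/T$, then $T\|u\|\le2\Psi(\|u\|,\dim u)$. In that case use $\mathcal R_T(u)\le\mathcal R_T(0)+T\|u\|$. This also covers $M=0$. ∎

## D Details from Section 5

**Proof of Lemma 4.** Write $\eta h\langle\psi,z\rangle=y^\top Qy$, where $Q$ is symmetric with operator norm at most $1/16$. By homogeneity, the Hessian of $G_\psi$ at a unit vector $y$ annihilates $y$. For a unit vector $e\perp y$, expanding $G_\psi(y+te)$ gives
$$e^\top\nabla^2G_\psi(y)e=1+y^\top Qy-2e^\top Qe>0.$$
So $G_\psi$ is convex along lines that miss the origin, and by continuity along all lines.

Convexity and Euler's identity give $\langle\nabla G_\psi(y'),y\rangle\le G_\psi(y)$, with equality when $y$ is a nonnegative multiple of $y'$. Hence $\bar G_\psi=G_\psi$ on $\mathcal C_\psi$. As a maximum of linear functions, $\bar G_\psi$ is convex and positively homogeneous.

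At a unit vector $y'=(c,z')$, with $p=\langle\psi,z'\rangle$,
$$\nabla G_\psi(y')=(1+\eta cp)\,y'-(1+\eta p,\ \eta c\psi).$$
This has norm at most 3. The gradients at $(\pm1,0)\in\mathcal C_\psi$ average to $(-1,0)$, so $\bar G_\psi\ge-h$.

Finally let $y'\in\mathcal C_\psi$ and $\beta=1-c$. Then $1-c^2\le2\beta$, $|p|\le\tau\sqrt{2\beta}$ and $\eta|p|\le1/8$. Therefore
$$\begin{aligned}
\langle\nabla G_\psi(y'),(\alpha,\psi)\rangle&=-\alpha\beta+p(1+\eta cp)-\eta p\alpha(1-c^2)-\eta(1-\beta)\|\psi\|^2\\
&\le-\eta\|\psi\|^2-\tfrac12\alpha\beta+2\tau\sqrt\beta\\
&\le-\eta\|\psi\|^2+2\tau^2/\alpha.\qquad∎
\end{aligned}$$

**Proof of Lemma 5.** We drop the index $t$. Since $\|z\|^2\le2\|y\|(\|y\|-h)$,
$$h^2\|z\|^2/\|y\|^2\le2|h|(\|y\|-h). \tag{11}$$
Thus $\|b\|^2\le2\epsilon\eta^2|h|c$, and also $\|b\|\le\epsilon\eta|h|$. Both $\sigma+|s|$ and $\sigma+|a|$ are at most $24\Lambda\nu$. In particular $|h|\le24\Lambda\alpha\mu\nu$.

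If $\sigma+|a|\ge(\sigma+r)/4$, then $\nu\ge(\sigma+r)/(96\Lambda)$, and
$$\frac{\|b\|^2}{\nu^2}\le\frac{48\Lambda\epsilon\eta^2\alpha\mu\,c}\nu\le\frac{3g\omega^2\mu\,c}{\sigma+r}.$$
Otherwise $|a-r/2|\ge(\sigma+r)/4$, so $c\ge(\sigma+r)/16$. Then
$$\frac{\|b\|^2}{\nu^2}\le(24\Lambda\epsilon\eta\alpha\mu)^2\le\frac{g\omega^2\mu}{16}\le\frac{g\omega^2\mu\,c}{\sigma+r}.$$
To conclude, use $\mu\le r'/(\sigma+r')$, $k\le3n$, and
$$\Gamma=\frac{(\sigma+r)(\sigma+r')k^2}{r'g\omega^2}.\qquad∎$$

### D.1 Details of Section 5.2

**Proof of Theorem 3.** Let $q=8Te^{-\Lambda^2/4}$. For large enough $c_0$,
$$q\le2^{-16}\Lambda^{-4},\qquad2\rho T\sqrt q\le\min\{2^{-9}\Gamma,\ \Delta T/8\}. \tag{12}$$

*The environment is valid.* Consider a round in which $\ell_t$ is not set to zero. Then $\|m_t\|\le2\Lambda$ and $\eta\|\psi_t\|\le1/8$. By Lemma 4, $\ell_t$ is convex with Lipschitz constant at most
$$\tfrac{\sqrt2}4+\tfrac{\sqrt2}{16}+3\epsilon(\alpha+1+2\Lambda)<1.$$
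The $\bar G$ term vanishes at both $0$ and $u_0$, because there $z=0$ and $h\ge0$. In particular $|\ell_t(0)|\le\sigma$.

Let $A(w)=|a-r/2|+|s|$. We have $\mathrm{pen}\ge(A-\rho)/4$ and $\epsilon|h|\le(\rho+A)/32$. Using $\bar G\ge-h$, in every round and for every $w$,
$$\ell_t(w)-\ell_t(u_0)\ge-\rho. \tag{13}$$
So the expected regrets below are well defined.

Let $v=(r/2,\rho,\rho\theta)$. Then $\|v\|\le r'$ whenever $\|\theta\|\le\Lambda$, and $y_t(v)=\rho(\alpha,\psi_t)$. Since $2\tau^2/\alpha=\eta/4$, Lemma 4 shows that in rounds where $\ell_t$ is not set to zero,
$$\ell_t(u_0)-\ell_t(v)\ge\Delta\big(\|\psi_t\|^2-\tfrac14\big)-\frac{\rho\,\xi_{t,3}}{16\Lambda}. \tag{14}$$
The last term has conditional mean zero, also after truncation.

*Coupling.* Run the real and Gaussian games with the same $\theta$, the same $\xi_t$ and the same learner randomness. Let $E$ be the event that, in the Gaussian game, for all $t$,
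$$\|\psi_t\|\le\Lambda,\qquad\|\xi_t\|_\infty\le\Lambda,\qquad|\langle\psi_t,z_t\rangle|\le\tau\|z_t\|.$$
Note that $\psi_1=\theta$. By induction and Lemma 4, the two games coincide on $E$.

Given the learner's history and $w_t$, we have $\psi_t\sim N(0,\Sigma_t)$ with $\Sigma_t\preceq I/n$. Also $\tau\ge\Lambda/\sqrt n$. A centred Gaussian vector $Z$ with $\mathbb E\|Z\|^2\le1$ satisfies $\mathbb Ee^{\|Z\|^2/4}\le\sqrt2$ and $\mathbb E\|Z\|^4\le3$. A union bound over $5T$ events therefore gives $\mathbb P(E^c)\le q$.

From here on, $c_t$, $b_t$, $\psi_t$ and $\Sigma_t$ refer to the Gaussian game. Losses and regrets refer to the real game, and expectations include $\theta$.

*Regret against $u_0$.* On $E$ we have $\ell_t(w_t)-\ell_t(u_0)=c_t+X_t$, where, in the Gaussian game,
$$X_t=-\langle\psi_t,b_t\rangle+\frac{(a_t-r/2)\xi_{t,2}+s_t\xi_{t,3}}{16\Lambda}.$$
Write $A_t$ for the value of $A$ at the query of that game. Then $\|b_t\|\le(\rho+A_t)/(256\Lambda)$.

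If $A_t>4\rho$, then on $E$ we have $|X_t|\le3A_t/32\le c_t/2$. If $A_t\le4\rho$, then $X_t$ has conditional mean zero and conditional variance at most $\rho^2$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathbf 1_E\mathbf 1[A_t\le4\rho]X_t\big]=-\mathbb E\big[\mathbf 1_{E^c}\mathbf 1[A_t\le4\rho]X_t\big]\ge-\rho\sqrt q.$$
Using (13) on $E^c$, we obtain
$$\mathbb E[\mathcal R_T(u_0)]\ge\tfrac12\,\mathbb E\Big[\mathbf 1_E\sum_tc_t\Big]-2\rho T\sqrt q. \tag{15}$$
The hypothesis of the theorem and (12) now give $\mathbb E[\mathbf 1_E\sum_tc_t]\le2^{-7}\Gamma$.

*The posterior stays wide.* By the Gaussian update and Lemma 5,
$$\operatorname{tr}\Sigma_t-\operatorname{tr}\Sigma_{t+1}=\frac{\|\Sigma_tb_t\|^2}{\nu_t^2+b_t^\top\Sigma_tb_t}\le\frac{\|b_t\|^2}{n^2\nu_t^2}\le\frac{27c_t}\Gamma.$$
Since $\operatorname{tr}\Sigma_1=1$, we get $\mathbb E\|\psi_t\|^2\ge\mathbb E[\mathbf 1_E\operatorname{tr}\Sigma_t]\ge1-q-27/128$. Hence, for every $t$,
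$$\mathbb E\big[\mathbf 1_E\|\psi_t\|^2\big]\ge1-q-\tfrac{27}{128}-\sqrt{3q}\ge\tfrac34.$$

*Regret against $v$.* We apply (14), dropping its nonnegative squared norm on $E^c$. This gives $\mathbb E[\ell_t(u_0)-\ell_t(v)]\ge\Delta/2$. By (15) and (12), $\mathbb E[\mathcal R_T(u_0)]\ge-\Delta T/8$. Therefore
$$\mathbb E[\mathcal R_T(v)]\ge\Delta T/4=2^{-20}C/\Lambda^5.$$
All losses vanish when $\|\theta\|>\Lambda$. So the same bound holds conditionally on some $\theta$ with $\|\theta\|\le\Lambda$. Fixing that $\theta$ fixes the environment and the comparator $v$. ∎

### D.2 Details of Section 5.3

**Proof of Theorem 4.** Use (5) with $m_t=0$, and draw $\theta$ uniformly from the unit sphere. Given $\theta$, the losses are i.i.d. We compare this with the *null* environment, which draws $\theta$ but uses $\psi_t=0$.

Let $\gamma=2^{-16}\Lambda^{-4}$ and $B=\gamma^3\Gamma/(8k)$, which is the assumed regret bound against $u_0$. In the null environment that expected regret equals $\mathbb E\sum_tc_t$.

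Let $E'$ be the event that $\sum_tc_t\le B/\gamma$ and $y_t\in\mathcal C_\theta$ for all $t$. Under the null, the queries are independent of $\theta$, and
$$\mathbb P\big(|\langle\theta,z\rangle|>\Lambda\|z\|/\sqrt n\big)\le2e^{-\Lambda^2/2}$$
for each fixed $z$. Markov's inequality and a union bound, which also covers the truncation of the noise, give $\mathbb P(E')\ge1-\gamma-q$ in the Gaussian null game.

Stop both Gaussian games just before observing the first query that makes $\sum_tc_t$ exceed $B/\gamma$. The event $E'$ is determined by $\theta$ and the stopped history. By Lemma 5, the relative entropy of the null law with respect to the alternative law of this pair is
$$\mathbb E_{\rm null}\sum_t\frac{\langle\theta,b_t\rangle^2}{2\nu_t^2}=\mathbb E_{\rm null}\sum_t\frac{\|b_t\|^2}{2n\nu_t^2}\le\frac{27nB}{2\gamma\Gamma}\le2\gamma^2.$$
Apply Pinsker's inequality and account for the truncation once more. In the real game with $\psi_t=\theta$, all $y_t$ lie in $\mathcal C_\theta$ with probability at least $1-2\gamma-2q\ge1-4\gamma$.

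Given $\theta$ and $w_t$, the expected regret of round $t$ against $u_0$ is $\mathrm{pen}(w_t)+\epsilon\bar G_\theta(y_t)$. Since $|h|\le\alpha(2\rho+(|s|-\rho)_+)$ and $\epsilon\alpha\le1/4$, for every $e\in[0,1]$,
$$\mathrm{pen}(w)-e\,\epsilon|h|\ge-2e\,\epsilon\alpha\rho=-2^{12}\Lambda^4e\,\Delta.$$
We always have $\bar G_\theta\ge-|h|$. On $\mathcal C_\theta$, inequality (11) gives
$$\bar G_\theta\ge-\tfrac12\eta^2\tau^2|h|\ge-2^{-17}\Lambda^{-4}|h|,$$
because the hypotheses imply $\omega\le1/(8\Lambda)$. Hence
$$\mathbb E[\mathcal R_T(u_0)]\ge-\Delta T\big(\tfrac1{32}+4\gamma\cdot2^{12}\Lambda^4\big)\ge-\Delta T/2.$$
Finally, (14) with $\|\theta\|=1$ gives $\mathbb E[\ell_t(u_0)-\ell_t(v)]\ge3\Delta/4$. So $\mathbb E[\mathcal R_T(v)]\ge\Delta T/4$ for some fixed $\theta$. ∎
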